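\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mix}{\mathfrak{m}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\title{Nested importance sampling with random observations:\\
a short proof of the integrability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested importance sampling (IS) approximates a posterior law when the likelihood involves nuisance variables that must be integrated out by simulation. Gonz\'alez, Elvira and M\'iguez stated that, for observations generated by the model, its $L^2$ error is $\mathcal O(N^{-1/2})$ uniformly over bounded test functions if and only if the normalised likelihood is Bochner square integrable. We read this criterion off a two-sided inequality that holds at every sample size. The upper bound is classical. The lower bound follows from an average over random signs and Jensen's inequality, with no central limit theorem or law of large numbers. Necessity requires a prior without atoms, a hypothesis that is missing from the original statement and that the same authors later adopted for standard IS. We show that, in the nested setting, every prior with an atom admits a counterexample. The error bounds that are polynomial or uniform in the dimension follow for all priors, with explicit constants.
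\end{abstract}

\section{Introduction}

Posterior expectations are seldom available in closed form, and importance sampling (IS) is one of the simplest ways to approximate them. This paper gives a short proof of a criterion that tells when the approximation error, averaged over the data, decays at the usual Monte Carlo rate.

\subsection{Motivation and background}

In its basic form, IS draws $N$ points from the prior $\pi_0$ and weights them in proportion to their likelihood. For a fixed observation $y$ with posterior $\pi_y$, Agapiou et al.\ \cite[Theorem 2.1]{APSS} bound the mean squared error by $4\rho_y/N$ for all test functions bounded by $1$. Here $\rho_y$ is the second moment of $\sd\pi_y/\sd\pi_0$ under the prior.

\subsection{Impact of dimension}

The dimension of the model enters this bound only through $\rho_y$, which may grow exponentially. It is therefore natural to ask whether the bound can be reversed. For a fixed target, necessary sample sizes are given in \cite{CD,SA} in terms of divergences between the target and the proposal. When the observation $Y$ is random there is a further difficulty: a test function that exhibits a large error has to be chosen without knowledge of $Y$.

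\subsection{Nuisance variables}

If the likelihood is an integral over a nuisance variable, nested IS replaces it by an average of $M$ simulated values \cite{TSPK}. Gonz\'alez, Elvira and M\'iguez \cite{GEM25} study this scheme with random observations. Their main result \cite[Theorem 4.2]{GEM25} states that a uniform $L^2$ error bound of order $N^{-1/2}$ is equivalent to the Bochner square integrability of the normalised likelihood, which they call the \emph{link function}. Their general bounds on the effect of dimension are deduced from its sufficiency part.

The necessity argument in \cite[Appendix E]{GEM25} has a gap. It expands the squared error into three terms and infers that one of them is integrable because the sum is, although the cross term can be negative. In fact, necessity is false as stated: if the prior is a point mass, the error is zero whatever the link function.

The closest earlier work is a second paper by the same authors \cite{GEM26}. It treats standard IS, assumes a non-atomic prior, and obtains the equivalence in $L^p$ for $1\le p\le2$, as well as necessity for $p>2$. The upper bound for $p=2$ is obtained there by averaging the bound of \cite{APSS}. The converse \cite[Appendix E.1]{GEM26} occupies over five pages and is divided into three steps: a bound on the integrated asymptotic variance, a construction of Rademacher functions, and the recovery of the Bochner norm. Our comparison with that proof refers to this outline.

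\subsection{Contributions}

Let $W$ be the weight of one sample, scaled to have mean $1$ given $Y$. Let $\mE$ be the largest $L^2$ error over test functions bounded by $1$. For a non-atomic prior and all $N$ and $M$, we prove that
\[
\left\|\frac{W}{1+W/N}\right\|_2\;\le\;\sqrt N\,\mE\;\le\;2\|W\|_2 .
\]
The left-hand side increases to $\|W\|_2$, which for $M=1$ is the Bochner norm of the link function. This is the criterion.

The simplification lies in the lower bound. We keep $N$ fixed and average over test functions with independent signs on a fine grid. This shows that $\mE^2$ is at least the expected sum of the squared normalised weights. Jensen's inequality then replaces all weights but one by their mean. The asymptotic variance never appears, and the test functions are the same for every model.

We prove sufficiency, with the bound on the constant, for every prior. We prove necessity for every non-atomic prior and disprove it for every other prior. Thus \cite[Theorem 4.2]{GEM25} is established for exactly those priors for which it is true. A few more lines give the nested version of the $L^p$ criterion of \cite{GEM26}.

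The individual ingredients are known. The upper bound is the argument of \cite{APSS} applied to estimated weights, and we include it for completeness. The non-atomicity hypothesis and the use of sign-valued test functions for this problem appear in \cite{GEM26}. Averaging over signs on small cells is Bakhvalov's method for lower bounds in numerical integration \cite{Bak}. The sum of the squared weights is the reciprocal of the usual effective sample size; see \cite{KLW} and \cite[Section 2.3.2]{APSS}. Jensen's inequality is applied to a random normalising constant in a similar way in \cite{ALV}. What we add is their combination into a lower bound at fixed $N$, and the counterexamples.

\subsection{Outline of the paper}

Section \ref{sec:nested} sets up the model and the sampler, and Section \ref{sec:general} states the error bounds. Priors with atoms are the subject of Section \ref{sec:atoms}, and standard IS that of Section \ref{sec:standard}. Section \ref{sec:concl} concludes. The main inequality is proved in Appendix \ref{app:main}. The other two appendices contain the complements and are not used in its proof.

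\subsection{Summary of notation}

\begin{itemize}
\item $B(S)$ is the space of bounded real Borel functions on $S$, with the supremum norm $\|\cdot\|_\infty$.
\item We write $\nu(f)=\int f\,\sd\nu$. A Borel measure $\nu$ on a subset of $\R^d$ is \emph{non-atomic} if $\nu(\{x\})=0$ for all $x$.
\item For a real random variable $U$, we write $\|U\|_p=\E[|U|^p]^{1/p}$, which may be infinite.
\end{itemize}

\section{Nested importance samplers}\label{sec:nested}

\subsection{Model}

We work under the assumptions of \cite[Section 4]{GEM25}. The state $X$, the nuisance variable $Z$ and the observation $Y$ take values in Borel sets $\mX\subseteq\R^{d_x}$, $\mZ\subseteq\R^{d_z}$ and $\mY\subseteq\R^{d_y}$. A \emph{model} $(\pi_0,\kappa,g)$ consists of:
\begin{itemize}
\item the prior law $\pi_0$ of $X$;
\item a Markov kernel $\kappa$, so that $(X,Z)$ has law $\mix(\sd x,\sd z):=\pi_0(\sd x)\kappa(x,\sd z)$;
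\item a jointly measurable Lebesgue density $y\mapsto g_y(x,z)$ of $Y$ given $(X,Z)=(x,z)$, with $g_y>0$ and $g_y\in L^2(\mix)$ for every $y\in\mY$.
\end{itemize}
In particular, $0<\mix(g_y)<\infty$. We regard $f\in B(\mX)$ also as a function of $(x,z)$. The posterior law of $X$ is then given by
\[
\pi_y(f)=\frac{\mix(g_yf)}{\mix(g_y)},
\]
and it is absolutely continuous with respect to $\pi_0$. We display the dependence on $d_z$ only where it matters.

\subsection{Nested importance sampler}

Fix integers $N,M\ge1$. The following scheme is Algorithm 2 of \cite{GEM25}.

\begin{algorithm}\label{alg}
Nested IS for an observation $y$.
\begin{enumerate}
\item Independently for $i=1,\dots,N$, draw $x^i\sim\pi_0$ and then, given $x^i$, draw $z^{i1},\dots,z^{iM}$ independently from $\kappa(x^i,\cdot)$.
\item Set $L_i=\frac1M\sum_{j=1}^M g_y(x^i,z^{ij})$ and $w_i=L_i/(L_1+\dots+L_N)$.
\item Return $\pi_y^{N,M}=\sum_{i=1}^N w_i\delta_{x^i}$.
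\end{enumerate}
\end{algorithm}

\section{General models with random observations}\label{sec:general}

\subsection{Random posterior measure}

From now on, the algorithm is run at a random observation $Y$ that is independent of the samples and has the marginal law $\eta(\sd y)=\mix(g_y)\,\sd y$. We write $\E_y$ for the expectation over the samples when $Y=y$, so that $\E=\int\E_y\,\eta(\sd y)$. The worst-case error and the best error constant are
\[
\mE_p^{N,M}:=\sup_{\|f\|_\infty\le1}\big\|\pi_Y^{N,M}(f)-\pi_Y(f)\big\|_p,
\qquad
C_p:=\sup_{N,M\ge1}\sqrt N\,\mE_p^{N,M}.
\]

\subsection{Bochner integrability}

The link function is $y\mapsto\ell_y:=g_y/\mix(g_y)\in L^2(\mix)$. For $1\le p<\infty$, put
\[
K_p:=\int_\mY\|\ell_y\|_{L^2(\mix)}^p\,\eta(\sd y).
\]
We have $K_p\ge1$ because $\mix(\ell_y)=1$. By definition, $\ell$ belongs to the Bochner space $L^p(\mY;L^2(\mix))$ if it is strongly measurable and $K_p<\infty$. The first requirement always holds. Indeed, $L^2(\mix)$ has a countable orthonormal basis, the coefficients of $\ell_y$ in this basis are measurable in $y$ by Fubini's theorem, and the partial sums of the expansion converge to $\ell_y$ for each $y$. Hence
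\[
\ell\in L^p(\mY;L^2(\mix))\iff K_p<\infty .
\]

The link function enters the algorithm through the rescaled weights
\[
W_i:=\frac1M\sum_{j=1}^M\ell_Y(x^i,z^{ij})>0,
\qquad\text{for which}\qquad
w_i=\frac{W_i}{W_1+\dots+W_N}.
\]
Given $Y=y$, the pairs $(x^i,W_i)$ are independent and identically distributed (i.i.d.). Each $(x^i,z^{ij})$ has law $\mix$, so
\begin{equation}\label{eq:mean}
\E_y[W_if(x^i)]=\pi_y(f),\qquad \E_y[W_i]=1 .
\end{equation}
Since $M^{-2}\sum_j a_j^2\le(M^{-1}\sum_j a_j)^2\le M^{-1}\sum_j a_j^2$ for $a_1,\dots,a_M\ge0$, we also have
\begin{equation}\label{eq:second}
\frac1M\|\ell_y\|_{L^2(\mix)}^2\le\E_y[W_i^2]\le\|\ell_y\|_{L^2(\mix)}^2 .
\end{equation}

\subsection{Approximation errors}

We begin with the inequality at a fixed sample size.

\begin{theorem}\label{thm:two}
For every model and all $N,M\ge1$,
\begin{equation}\label{eq:upper}
\sqrt N\,\mE_2^{N,M}\le2\|W_1\|_2 .
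\end{equation}
If $\pi_0$ is non-atomic, then also
\begin{equation}\label{eq:lower}
\sqrt N\,\mE_2^{N,M}\ge\left\|\frac{W_1}{1+W_1/N}\right\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The criterion of \cite[Theorem 4.2]{GEM25} follows at once.

\begin{theorem}\label{thm:main}
Consider the following statements.
\begin{enumerate}
\item[(i)] There is $C<\infty$ such that, for all $N,M\ge1$ and $f\in B(\mX)$,
\[
\big\|\pi_Y(f)-\pi_Y^{N,M}(f)\big\|_2\le\frac{C\|f\|_\infty}{\sqrt N}.
\]
\item[(ii)] $\ell\in L^2(\mY;L^2(\mix))$.
\end{enumerate}
For every model, (ii) implies (i), and the best constant satisfies $C_2\le2\sqrt{K_2}\le2K_2$. If $\pi_0$ is non-atomic, then (i) and (ii) are equivalent, and
\[
\sqrt{K_2}\le C_2\le2\sqrt{K_2}.
\]
\end{theorem}

\begin{proof}
Statements (i) and (ii) say that $C_2<\infty$ and $K_2<\infty$, respectively. By \eqref{eq:second}, $\|W_1\|_2\le\sqrt{K_2}$, with equality when $M=1$. Hence \eqref{eq:upper} gives $C_2\le2\sqrt{K_2}$. For a non-atomic prior, take $M=1$ and let $N\to\infty$ in \eqref{eq:lower}. Monotone convergence gives $C_2\ge\sqrt{K_2}$.
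\end{proof}

\begin{remark}
For a non-atomic prior, (ii) already follows if the bound in (i) holds for a single value of $M$, with a finite constant that depends on $f$. The uniform boundedness principle, applied to the operators $f\mapsto\sqrt N(\pi_Y^{N,M}(f)-\pi_Y(f))$ on $B(\mX)$, removes the dependence on $f$. Then \eqref{eq:second} and \eqref{eq:lower} give $K_2\le M\|W_1\|_2^2<\infty$.
\end{remark}

The same method handles other exponents. Only here do we use the law of large numbers.

\begin{theorem}\label{thm:p}
For every model and $1\le p\le2$, we have $C_p\le2K_p^{1/p}$. If $\pi_0$ is non-atomic, then $C_p\ge K_p^{1/p}/\sqrt3$ for all $1\le p<\infty$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:p}.
\end{proof}

Since $K_p^{1/p}\le K_p$, the first part gives Theorem 4.3 and Corollary 4.4 of \cite{GEM25}, with no restriction on the prior.

\begin{corollary}\label{cor:dim}
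Let $1\le p\le2$. Suppose that a family of models indexed by $d_z$ satisfies $K_p^{d_z}\le P(d_z)$ for a polynomial $P$. Then, for all $d_z$, $N$, $M$ and $f\in B(\mX)$,
\[
\big\|\pi_Y(f)-\pi_Y^{N,M}(f)\big\|_p\le\frac{2P(d_z)\|f\|_\infty}{\sqrt N}.
\]
If $P$ is constant, the error tends to zero uniformly in $d_z$ as $N\to\infty$.
\end{corollary}

\section{A special case: priors with atoms}\label{sec:atoms}

The hypothesis on the prior in Theorem \ref{thm:main} cannot be weakened.

\begin{proposition}\label{prop:atoms}
Let $\pi_0$ be any prior with $\alpha:=\pi_0(\{a\})>0$ for some $a\in\mX$. There is a model $(\pi_0,\kappa,g)$, with $d_y=d_z=1$, for which $K_2=\infty$ and $C_2\le28\,\alpha^{-3/2}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:atoms}.
\end{proof}

Consequently, (i) and (ii) are equivalent for all models with a given prior if and only if that prior is non-atomic. In the counterexample, the large weights all fall on the point $a$, and they occur when the posterior is concentrated there. Normalisation then cancels their fluctuations.

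\section{Standard importance samplers}\label{sec:standard}

When $\mZ$ is a single point, $L^2(\mix)$ is identified with $L^2(\pi_0)$, the value of $M$ is irrelevant, and Algorithm \ref{alg} is standard IS. The numerical factors in Section \ref{sec:general} do not depend on any dimension, so Corollary \ref{cor:dim} also holds with $d_x$ in place of $d_z$. This gives Theorem 6.3 and Corollary 6.4 of \cite{GEM25}, and their Theorem 6.2 with necessity for non-atomic priors. Theorem \ref{thm:p} gives the equivalence for $1\le p\le2$ and the necessary condition for $p>2$ of \cite{GEM26}. We do not revisit the separate sufficient condition given there for $p>2$.

\section{Conclusions}\label{sec:concl}

For a non-atomic prior, the worst-case mean squared error of nested IS is at least the expected sum of the squared normalised weights. This fact and Jensen's inequality reverse the classical upper bound. They identify the best $L^2$ error constant, up to a factor of $2$, with the Bochner norm of the link function. In particular, one of these quantities grows at most polynomially with the dimension exactly when the other does. For priors with atoms, the upper bound remains valid and its converse fails in general.

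\appendix

\section{Proof of Theorem \ref{thm:two}}\label{app:main}

Write $\hat\pi=\pi_Y^{N,M}$, and let $e=\hat\pi-\pi_Y$ be the error, viewed as a random signed measure.

\subsection{Upper bound}

Let $\|f\|_\infty\le1$. Since $\sum_iW_if(x^i)=\hat\pi(f)\sum_iW_i$,
\[
e(f)=\frac1N\sum_{i=1}^N\big(W_if(x^i)-\pi_Y(f)\big)-\hat\pi(f)\,\frac1N\sum_{i=1}^N(W_i-1).
\]
Given $Y=y$, both averages have i.i.d.\ terms, which are centred by \eqref{eq:mean} and have variance at most $\E_y[W_1^2]$. As $|\hat\pi(f)|\le1$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:cond}
\E_y[e(f)^2]\le\frac4N\,\E_y[W_1^2].
\end{equation}
Integrating with respect to $\eta$ proves \eqref{eq:upper}.

\subsection{Lower bound}

Let $\mD_n$ be the countable partition of $\mX$ by the half-open dyadic cubes of side $2^{-n}$. Let $Q_n(x)$ be the cell that contains $x$. Give the cells independent uniform signs $\varepsilon_Q\in\{-1,1\}$, independent of $Y$ and of the samples. Every realisation of $f_\varepsilon=\sum_Q\varepsilon_Q\one_Q$ is a Borel function bounded by $1$. Moreover, $e(f_\varepsilon)=\sum_Q\varepsilon_Qe(Q)$, where $\sum_Q|e(Q)|\le2$. Averaging over the signs removes the cross terms from the square, so
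\begin{equation}\label{eq:signs}
\big(\mE_2^{N,M}\big)^2\ge\E\Big[\sum_{Q\in\mD_n}e(Q)^2\Big].
\end{equation}
Since $\hat\pi(Q_n(x^i))\ge w_i$,
\[
\sum_{Q\in\mD_n}e(Q)^2
\ge\sum_{Q\in\mD_n}\hat\pi(Q)\big(\hat\pi(Q)-2\pi_Y(Q)\big)
\ge\sum_{i=1}^Nw_i\big(w_i-2\pi_Y(Q_n(x^i))\big).
\]
As $n\to\infty$, the cell $Q_n(x^i)$ decreases to $\{x^i\}$. This set is $\pi_Y$-null, because $\pi_Y\ll\pi_0$ and $\pi_0$ is non-atomic. Therefore, for every outcome,
\begin{equation}\label{eq:cells}
\liminf_{n\to\infty}\sum_{Q\in\mD_n}e(Q)^2\ge\sum_{i=1}^Nw_i^2 .
\end{equation}
By \eqref{eq:signs}, Fatou's lemma and symmetry, $(\mE_2^{N,M})^2\ge\E[\sum_iw_i^2]=N\,\E[w_1^2]$.

Given $Y$ and $W_1$, the sum $T=W_2+\dots+W_N$ has mean $N-1$ by \eqref{eq:mean}. The function $t\mapsto(W_1+t)^{-2}$ is convex and decreasing on $[0,\infty)$. Jensen's inequality thus yields
\[
N\big(\mE_2^{N,M}\big)^2
\ge\E\left[\frac{N^2W_1^2}{(W_1+T)^2}\right]
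\ge\E\left[\frac{N^2W_1^2}{(W_1+N)^2}\right],
\]
which is \eqref{eq:lower}. \qed

\section{Proof of Theorem \ref{thm:p}}\label{app:p}

Let $1\le p\le2$ and $\|f\|_\infty\le1$. By Jensen's inequality, \eqref{eq:cond} and \eqref{eq:second},
\[
\E_y[|e(f)|^p]\le(4/N)^{p/2}\,\|\ell_y\|_{L^2(\mix)}^p .
\]
Integrating with respect to $\eta$ gives $C_p\le2K_p^{1/p}$.

Now let $p\ge1$ and let $\pi_0$ be non-atomic. We use Littlewood's fourth-moment argument \cite{Lit}. Put $S=\sum_{Q\in\mD_n}\varepsilon_Qe(Q)$ and $\sigma_n^2=\sum_{Q\in\mD_n}e(Q)^2$, and let $\E_\varepsilon$ average over the signs only. Expanding the fourth power gives $\E_\varepsilon[S^4]\le3\sigma_n^4$. H\"older's inequality gives
\[
\sigma_n^2=\E_\varepsilon[S^2]\le\E_\varepsilon[|S|]^{2/3}\,\E_\varepsilon[S^4]^{1/3}.
\]
Hence $\E_\varepsilon[|S|^p]\ge\E_\varepsilon[|S|]^p\ge3^{-p/2}\sigma_n^p$, and so $(\mE_p^{N,M})^p\ge3^{-p/2}\E[\sigma_n^p]$. By \eqref{eq:cells} and Fatou's lemma,
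\[
C_p^p\ge N^{p/2}\big(\mE_p^{N,M}\big)^p\ge3^{-p/2}\,\E\Big[\Big(N\sum_{i=1}^Nw_i^2\Big)^{p/2}\Big].
\]
Take $M=1$ and use the first $N$ terms of one infinite i.i.d.\ sequence of samples. Given $Y=y$, the strong law of large numbers shows that, almost surely,
\[
N\sum_{i=1}^Nw_i^2=\frac{N^{-1}\sum_iW_i^2}{\big(N^{-1}\sum_iW_i\big)^2}\longrightarrow\|\ell_y\|_{L^2(\mix)}^2 .
\]
Fatou's lemma now gives $C_p^p\ge3^{-p/2}K_p$. \qed

\section{Proof of Proposition \ref{prop:atoms}}\label{app:atoms}

\subsection{The model}

Let $\mY=\mZ=(0,1)$, and let $\kappa(x,\cdot)$ be the uniform law for every $x$. The intervals $I_j=[2^{-j},2^{1-j})$, $j\ge1$, partition $(0,1)$. Define
\[
g_y(a,z)=\frac12+\frac12\sum_{j\ge1}2^j\,\one_{I_j}(y)\one_{I_j}(z),
\qquad
g_y(x,z)=2y\quad\text{for }x\ne a .
\]
These are strictly positive probability densities in $y$, and $g_y$ is bounded for each $y$. Hence $(\pi_0,\kappa,g)$ is a model. It satisfies
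\[
\mix(g_y)=\alpha+2(1-\alpha)y\in[\alpha,2].
\]
For $y\in I_j$, we have $r(y):=\int_0^1g_y(a,z)^2\,\sd z=(3+2^j)/4$. It follows that $1/(4y)\le r(y)\le2/y$ on $(0,1)$, and therefore
\[
K_2=\int_0^1\frac{\mix(g_y^2)}{\mix(g_y)}\,\sd y\ge\int_0^1\frac{\alpha}{8y}\,\sd y=\infty .
\]

\subsection{The error bound}

Let $\|f\|_\infty\le1$ and $h_y=f-\pi_y(f)$. Then $|h_y|\le2$, and $|h_y(a)|\le2\pi_y(\mX\setminus\{a\})\le4y/\alpha$. Consequently,
\[
\mix(g_y^2h_y^2)\le\alpha\,r(y)\,\frac{16y^2}{\alpha^2}+16y^2\le\frac{48}{\alpha}.
\]
With $L_i$ as in Algorithm \ref{alg}, write the error as
\[
e(f)=\frac UV,\qquad U=\frac1N\sum_{i=1}^NL_i\,h_Y(x^i),\qquad V=\frac1N\sum_{i=1}^NL_i .
\]
Given $Y=y$, the variables $L_ih_y(x^i)$ are i.i.d.\ and centred. By convexity, their second moment is at most $\mix(g_y^2h_y^2)$. Thus $\E[U^2]\le48/(\alpha N)$.

The number $J$ of indices with $x^i=a$ is binomial with parameters $N$ and $\alpha$. By Chebyshev's inequality, the event $\{J<\alpha N/2\}$ has probability at most $4/(\alpha N)$, and on it we use $|e(f)|\le2$. Outside this event, $V\ge J/(2N)\ge\alpha/4$, because $g_y(a,\cdot)\ge1/2$. Hence, for all $N$ and $M$,
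\[
\E[e(f)^2]\le\frac{16}{\alpha N}+\frac{16}{\alpha^2}\cdot\frac{48}{\alpha N}\le\frac{784}{\alpha^3N}.
\]
This gives $C_2\le28\,\alpha^{-3/2}$. \qed

\end{document}
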